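# Limits of the Smooth Relationship between Maximum Principle and Dynamic Programming: A Value Function without Second Derivatives along Optimal Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** For stochastic recursive control problems, the classical formulas for the adjoint processes involve the Hessian of the value function $V$ along the optimal trajectory. We ask whether this Hessian must exist when the data are smooth, the noise is additive, and the control acts on the whole drift at a quadratic cost. It need not. We construct a recursive problem in $\mathbb R^4$ with $C^\infty$ data whose three-dimensional noise is switched off at a prescribed time, the only time at which the control coefficient vanishes. For initial states on a hyperplane the optimal control is unique, yet $V$ has no second-order Taylor expansion at any point of the optimal trajectory before that time. The order two is sharp: under additive noise and full drift control, the first-order Taylor remainder along an interior optimal control is almost surely $o(r^2\log^2r)$ at each noninitial time. A second example, in $\mathbb R^8$, has constant coefficients and a nonrecursive cost. Its value function is not $C^{2,\alpha}$, for any $\alpha>1/5$, along an initial part of the optimal trajectory.

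## 1. Introduction

In a stochastic recursive optimal control problem, the performance of a control is measured by a backward stochastic differential equation (BSDE). Such equations go back to Pardoux and Peng [1], and their use as utilities to Duffie and Epstein [2]; see also El Karoui et al. [3]. Peng established both a maximum principle [4] and a dynamic programming principle [5, 6] for these problems.

Shi and Yu [7] connected the two principles. They proved that, if the value function $V$ is smooth enough, the adjoint processes $p,q,k$ satisfy
$$p=V_x\,q,\qquad k=\big(V_{xx}\sigma+V_xf_z^\top\big)q \tag{1}$$
along the optimal trajectory. The statement contains second derivatives of $V$, and the proof uses third derivatives.

Later work has either avoided these derivatives or obtained some of them from additional structure. Nie et al. [8, 9] replaced them with sub- and superjets, extending the nonrecursive theory in Yong and Zhou [10]. This approach has been carried over to fully coupled systems [11], evolution equations [12], and risk-sensitive costs [13]. Convexity assumptions yield $C^{1,1}$ regularity, as in de Feo et al. [14], and Federico et al. [15] obtained differentiability in the directions of the noise.

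For general systems, $V$ can have a kink along a whole optimal trajectory [8, Example 3.1]. In that example, however, the control has no effect at the optimal state. The situation is quite different for the system $dX=u\,ds+\sigma\,dW$ with running cost $|u|^2/2$ and a smooth terminal cost. If $\sigma\sigma^\top$ is positive definite, then $V$ is smooth by parabolic regularity [16]. If $\sigma=0$, then $V$ may have kinks, but it is smooth near every noninitial point of every optimal trajectory. This is a form of Jacobi's theorem; see Cannarsa and Sinestrari [17, Chapter 6]. Cardaliaguet and Souganidis [18] proved a counterpart for mean field control.

At both extremes, therefore, the derivatives needed in [7] exist where they are used. We show that this is no longer true for degenerate noise, and we determine the order of regularity that survives. We work with the system $dX=\theta(s)u\,ds+\sigma(s)\,dW$, where the scalar $\theta$ has at most finitely many zeros, and with smooth data having bounded derivatives.

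1. Along an optimal control that stays away from the boundary of the control set, $V$ is almost surely differentiable in $x$ at each noninitial time, with remainder $o(r^2\log^2r)$ (Theorem 4).
2. A second-order expansion can fail at every point of a unique optimal trajectory, up to any prescribed time $T_0<T$ (Theorem 6). In this example the generator depends on $z$, the noise is switched off at $T_0$, and $\theta(T_0)=0$. Near the trajectory, its data agree with those of a problem whose value function is identically zero.
3. With $\theta\equiv1$, constant $\sigma$, and running cost $|u|^2/2$, third derivatives can fail to exist at every point of a unique optimal trajectory before time $T-1$ (Theorem 12).

To our knowledge, the second result is the first example of its kind. Both constructions start from the observation that the Riccati equation in a noiseless direction can be Fujita's equation $m_\tau=\Delta m+m^2$ [19]. The first is suggested by the nonuniqueness theorem of Haraux and Weissler [20], and it uses a threshold argument in the spirit of Ni et al. [21]. The second uses an explicit blow-up solution due to Galaktionov and Vázquez [22]. Everything we need about this equation is verified below. The proof of Theorem 4 adapts a classical two-sided variation; for related averaged estimates on second differences, see Evans and Gomes [23].

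Section 2 formulates the problem. Section 3 proves the regularity estimate, Sections 4 and 5 give the examples, and Section 6 lists what remains open.

*Notations.* We write $a^+=\max\{a,0\}$. The letters $c,C$ denote positive constants that may change from line to line. In the examples $n=d+1$, the state is $x=(\eta,\xi)\in\mathbb R^d\times\mathbb R$, and $\Delta$ acts on $\eta$ only. A function $\varphi$ has a *second-order Taylor expansion* at $x$ if $\varphi(x+h)=P(h)+o(|h|^2)$ for some polynomial $P$.

## 2. Problem Statement and Preliminaries

Let $W$ be a $d$-dimensional Brownian motion and let $(t,x)\in[0,T)\times\mathbb R^n$. An admissible control is a $U$-valued process that is progressively measurable for the augmented filtration of $W(\cdot)-W(t)$. The controlled system is
$$\begin{aligned}dX(s)&=\theta(s)u(s)\,ds+\sigma(s)\,dW(s),&X(t)&=x,\\-dY(s)&=f(s,X(s),Y(s),Z(s),u(s))\,ds-Z(s)\,dW(s),&Y(T)&=\phi(X(T)).\end{aligned}\tag{2}$$
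Our standing hypotheses are the following.

**(H1)** $U=\{u\in\mathbb R^n:|u|\le R\}$. The functions $\theta:[0,T]\to[0,1]$ and $\sigma:[0,T]\to\mathbb R^{n\times d}$ are $C^\infty$, and $\theta$ has at most finitely many zeros.

**(H2)** The functions $f$ and $\phi$ are $C^\infty$, and each of their derivatives of positive order is bounded.

These imply the assumptions (H1)–(H3) of [7].

**Problem (RSOCP).** Minimize $J(t,x;u):=-Y(t)$ over the admissible controls.

Let $V(t,x)$ be the infimum, let $V(T,\cdot)=-\phi$, and put $v:=-V$. In terms of $v$, the generalized Hamilton–Jacobi–Bellman (HJB) equation is
$$v_s+\tfrac12\operatorname{tr}(\sigma^\top v_{xx}\sigma)+\max_{u\in U}\big\{\theta\langle v_x,u\rangle+f(s,x,v,\sigma^\top v_x,u)\big\}=0,\qquad v(T,\cdot)=\phi.\tag{3}$$
The adjoint equation of a control is
$$\begin{aligned}dp&=f_xq\,ds+k\,dW,&p(T)&=-\phi_x(X(T))q(T),\\dq&=f_yq\,ds+q\langle f_z,dW\rangle,&q(t)&=1,\end{aligned}\tag{4}$$
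with the derivatives of $f$ evaluated along (2). In particular $q>0$. A bar marks an optimal control and its state.

We use the following known facts.

**Lemma 1.** *Let (H1)–(H2) hold.*

*(i) ([5, 6, 24]) The function $v$ is continuous, Lipschitz in $x$ uniformly in $s$, and a viscosity solution of (3). On every time subinterval, comparison holds between continuous viscosity sub- and supersolutions of polynomial growth.*

*(ii) ([5, 6]) Let $s\in[t,T]$. For any admissible control, the solution of the BSDE in (2) on $[t,s]$ with terminal value $v(s,X(s))$ is at most $v(t,x)$ at time $t$. For an optimal control, $\bar Y(s)=v(s,\bar X(s))$ a.s.*

*(iii) ([8, Theorem 3.1]) For an optimal control and each $s\in[t,T]$, the vector $p(s)/q(s)$ belongs a.s. to the first-order superdifferential of $V(s,\cdot)$ at $\bar X(s)$.*

Parts (i) and (ii) hold for general Lipschitz coefficients and compact control sets. We also apply them to auxiliary problems with a scalar control.

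**Lemma 2.** *Let (H1)–(H2) hold, let $(X,Y,Z,q)$ correspond to an admissible control $u$, and let $s\in(t,T]$. Let the deterministic measurable functions $\hat x(\cdot),\hat u(\cdot)$ and the $\mathcal F_s$-measurable variable $\zeta$ be bounded by $\varepsilon$, with $u+\hat u\in U$. Let $(Y',Z')$ solve the BSDE on $[t,s]$ with generator $f(r,X+\hat x,\cdot,\cdot,u+\hat u)$ and terminal value $Y(s)+\zeta$. Then*
$$\Big|Y'(t)-Y(t)-\mathbb E\Big[q(s)\zeta+\int_t^sq\big(\langle f_x,\hat x\rangle+\langle f_u,\hat u\rangle\big)dr\Big]\Big|\le C\varepsilon^2,\tag{5}$$
*where $C$ depends only on $T$ and $f$.*

*Proof.* Put $\hat Y=Y'-Y$ and $\hat Z=Z'-Z$. The standard estimates [3] give
$$\mathbb E\Big[\sup|\hat Y|^4+\Big(\int_t^s|\hat Z|^2dr\Big)^2\Big]\le C\varepsilon^4,\qquad\mathbb E\sup q^2\le C.$$
By Taylor's formula, the two generators differ by
$$f_y\hat Y+\langle f_z,\hat Z\rangle+\langle f_x,\hat x\rangle+\langle f_u,\hat u\rangle+\rho,\qquad|\rho|\le C(\varepsilon^2+|\hat Y|^2+|\hat Z|^2).$$
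Itô's formula for $q\hat Y$ shows that the left side of (5) equals $|\mathbb E\int_t^sq\rho\,dr|$. The Cauchy–Schwarz inequality finishes the proof. ∎

The next lemma will give uniqueness of the optimal control in both examples.

**Lemma 3.** *Let (H1)–(H2) hold with $f=-\frac12\theta(s)|u|^2-\gamma(z)$ and $\gamma\ge0$. Suppose that $V(t,\cdot)$ is differentiable at $x$, with $V(t,x)=0$ and $V_x(t,x)=0$. Let $\bar u$ be optimal for $(t,x)$. Suppose that a.s. $\phi_{x_n}(\bar X(T))\ge0$, with equality only if $\phi(\bar X(T))=0$. Then $\bar u=0$ a.e.*

*Proof.* Since $f_x=0$, the process $p$ is a martingale, and $p(t)=0$ by Lemma 1(iii). Hence $\mathbb E[q(T)\phi_{x_n}(\bar X(T))]=0$, which forces $\phi(\bar X(T))=0$ a.s. Therefore $0=\bar Y(t)\le-\frac12\mathbb E\int_t^T\theta|\bar u|^2ds$. ∎

## 3. Regularity of the Value Function along Optimal Trajectories

For an optimal control, we measure the first-order Taylor remainder by
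$$\omega(s,r):=\max_{|h|\le r}\Big|V(s,\bar X(s)+h)-V(s,\bar X(s))-\Big\langle\frac{p(s)}{q(s)},h\Big\rangle\Big|.$$

**Theorem 4.** *Let (H1)–(H2) hold, and let $\bar u$ be optimal for $(t,x)$ with $|\bar u|\le R'$ for some constant $R'<R$. For each $s\in(t,T]$ there is a constant $C_s$ such that, for all small $r>0$,*
$$\mathbb E[q(s)\omega(s,r)]\le C_sr^2.\tag{6}$$
*Consequently, for each such $s$, almost surely $\omega(s,r)=o(r^2\log^2r)$ as $r\downarrow0$. In particular, $V(s,\cdot)$ is differentiable at $\bar X(s)$ and $p(s)=V_x(s,\bar X(s))q(s)$.*

*Proof.* Apply Lemma 2 to an arbitrary initial pair and control, with terminal time $T$, $\hat x\equiv\pm h$, $\hat u=0$, and $\zeta=\phi(X(T)\pm h)-\phi(X(T))$. Adding the two expansions bounds the second differences of $J$ in $x$ by $C|h|^2$, uniformly in the control and the initial time. Hence there is $C_0$ such that $V(s,\cdot)-C_0|\cdot|^2$ is concave for every $s$.

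Now fix $s>t$, put $\Theta=\int_t^s\theta>0$, and let $|h|\le(R-R')\Theta$. On $[t,s]$ the controls $\bar u\pm h/\Theta$ are admissible. They shift the state by $\hat x(r)=\pm h\Theta^{-1}\int_t^r\theta$. Apply Lemma 2 with
$$\zeta_\pm=V(s,\bar X(s))-V(s,\bar X(s)\pm h).$$
By Lemma 1, $|\zeta_\pm|\le C|h|$ and $Y'(t)\le\bar Y(t)$ for both signs. The integrals in (5) cancel when the two cases are added, so
$$\mathbb E[q(s)(\zeta_++\zeta_-)]\le C_s|h|^2.\tag{7}$$

The random function
$$\Psi(h)=C_0|h|^2-V(s,\bar X(s)+h)+V(s,\bar X(s))+\langle p(s)/q(s),h\rangle$$
is convex, and it is nonnegative by Lemma 1(iii). Moreover, $\Psi(h)+\Psi(-h)=2C_0|h|^2+\zeta_++\zeta_-$. The ball of radius $r$ lies in the convex hull of the points $\pm\sqrt n\,re_i$, so
$$\omega(s,r)\le C_0r^2+\sum_{i=1}^n\big[\Psi(\sqrt n\,re_i)+\Psi(-\sqrt n\,re_i)\big].$$
Together with (7), this proves (6).

By (6), the series $\sum_{j\ge1}j^{-2}4^j\omega(s,2^{-j})$ converges a.s. Since $\omega$ is nondecreasing in $r$, the remaining assertions follow. ∎

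*Remark 5.* If $f=f_0(s,x,y,z)-\frac12\theta|u|^2$ and $R$ is large, the condition on $\bar u$ is automatic. Indeed, the maximum principle [4], tested at $u=0$, gives $|\bar u|\le|p|/q$. By Lemma 1(iii), this is at most the Lipschitz constant of $V$, which has a bound independent of $R$.

## 4. An Example without Second Derivatives

Theorem 4 gives an expansion of every order below two. Our main result shows that order two can fail.

**Theorem 6.** *Let $0<T_0<T$, $n=4$, and $d=3$. There are data satisfying (H1)–(H2), with*
$$f=-\tfrac12\theta(s)|u|^2-\gamma(z),\qquad\sigma(s)=\sqrt{\theta(s)}\,\mathbf 1_{\{s<T_0\}}\begin{pmatrix}I_3\\0\end{pmatrix},\tag{8}$$
*where $\gamma$ is convex and $\theta$ vanishes only at $T_0$, such that the following hold.*

*(i) There are $c,C>0$ such that, for all $s<T_0$, $\eta\in\mathbb R^3$, and $\xi\le\tau/4$, where $\tau=\int_s^{T_0}\theta$,*
$$c\,e^{-2|\eta|^2/\tau}\,\frac{(\xi^+)^2}{\tau}\le-V(s,\eta,\xi)\le C\,\frac{(\xi^+)^2}{\tau}.\tag{9}$$

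*(ii) For every $t<T_0$ and $x\in\mathbb R^3\times\{0\}$, the unique optimal control is $\bar u=0$. For no $s\in[t,T_0)$ does $V(s,\cdot)$ have a second-order Taylor expansion at $\bar X(s)$.*

We first prove (9) for a scale-invariant problem at a critical value of a parameter. We then realize that problem with smooth data.

### 4.1. A Scale-Invariant Problem

Let $B$ be a three-dimensional Brownian motion. For a progressively measurable process $a$ with values in $[0,1]$, write $A_r=\int_0^ra$. For $K>0$ define
$$w_K(\tau,\eta,\xi)=\sup_a\mathbb E\Big[\big(\xi+A_\tau-K|\eta+B_\tau|^2\big)^+-\frac12\int_0^\tau a_r^2\,dr\Big],\qquad F_K(\xi)=w_K(1,0,\xi).\tag{10}$$
This function is continuous and obeys Bellman's principle [25, Chapter 3]:
$$w_K(\tau,\eta,\xi)=\sup_a\mathbb E\Big[w_K(\tau-\rho,\eta+B_\rho,\xi+A_\rho)-\frac12\int_0^\rho a_r^2\,dr\Big],\tag{11}$$
where the stopping time $\rho\le\tau$ may depend on $a$.

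**Lemma 7.** *The function $w_K$ has the following properties.*

*(a) It is nonnegative, and it is convex, nondecreasing, and $1$-Lipschitz in $\xi$.*

*(b) $w_K(\tau,0,\xi)=\tau F_K(\xi/\tau)$ for $\tau>0$, and $|F_K-F_{K'}|\le3|K-K'|$.*

*(c) If $|\eta|\le|\eta'|$, then $w_K(\tau,\eta,\xi)\ge w_K(\tau,\eta',\xi)$.*

*Proof.* Parts (a) and (b) follow from (10) and Brownian scaling. For (c), let $\eta\ne\eta'$. Reflect $\eta'+B$ in the hyperplane bisecting $\eta$ and $\eta'$ until it first hits that hyperplane, and leave it unchanged afterwards. The result is $\eta+\tilde B$, where $\tilde B$ is a Brownian motion with the same filtration as $B$. The origin lies in the closed half-space containing $\eta$, so $|\eta+\tilde B_r|\le|\eta'+B_r|$ for all $r$. Using the same control for both starting points gives (c). ∎

The next lemma shows that smallness of $F_K$ at a single positive point forces $F_K(0)=0$.

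**Lemma 8.** *There is an absolute constant $\varepsilon_0>0$ with the following property. If $F_K(\xi_0)\le\varepsilon_0\xi_0^2$ for some $\xi_0\in(0,K]$, then $F_K(0)=0$.*

*Proof.* We first construct a barrier. Put $N=\tau+|\eta|^2$ and $I_\alpha(\tau,\eta)=\mathbb E|\eta+B_\tau|^{-\alpha}$ for $0<\alpha<3$. The function $I_\alpha$ solves the heat equation for $\tau>0$, and it is positive and continuous on the compact set $\{\tau\ge0,\ N=1\}$. By scaling, it is comparable to $N^{-\alpha/2}$. Thus
$$m=\delta\big(I_2+\tau^{1/4}I_{5/2}\big)$$
is comparable to $\delta/N$, and
$$m_\tau-\tfrac12\Delta m=\tfrac\delta4\tau^{-3/4}I_{5/2}\ge c\delta N^{-2}.$$
Fixing $\delta>0$ small, we obtain, for some $c_0>0$,
$$m_\tau\ge\tfrac12\Delta m+m^2,\qquad m\ge c_0/N\qquad(\tau>0).\tag{12}$$
Set $\varepsilon_0=\frac12c_0\,\mathbb P(|B_1|\le1)$.

Use (11) with $a=0$ and $\rho=|\eta|^2$. By Lemma 7(c),
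$$w_K(N,0,\xi)\ge\mathbb P(|B_1|\le1)\,w_K(\tau,\eta,\xi).$$
For $\xi=\xi_0N$ the left side equals $NF_K(\xi_0)\le\varepsilon_0\xi^2/N$. Hence
$$w_K(\tau,\eta,\xi)\le\tfrac12m(\tau,\eta)\xi^2\qquad\text{if }\tau>0\text{ and }\xi=\xi_0(\tau+|\eta|^2).\tag{13}$$

Now fix a control $a$. For $r<1$ let
$$S_r=\tfrac12m(1-r,B_r)A_r^2-\tfrac12\int_0^ra^2.$$
By (12), the drift of $S$ is at most $-\frac12(mA-a)^2$. So $S$ is a local supermartingale, with $S_0=0$ and $S\ge-\frac12$. Define
$$\rho=1\wedge\inf\{r:A_r\ge\xi_0(1-r+|B_r|^2)\}.$$
On $\{\rho<1\}$ we may apply (13) at time $\rho$. On $\{\rho=1\}$ we have $A_1\le K|B_1|^2$, so $w_K(0,B_1,A_1)=0$. In both cases,
$$w_K(1-\rho,B_\rho,A_\rho)-\tfrac12\int_0^\rho a^2\le\liminf_{r\uparrow1}S_{\rho\wedge r}.$$
By Fatou's lemma, the right side has nonpositive mean. Thus (11) gives $F_K(0)\le0$. ∎

### 4.2. The Critical Parameter

The control $a\equiv1$ shows that $F_K(0)\ge\frac12-3K$. On the other hand, $F_K(1)\le\mathbb E(2-K|B_1|^2)^+\to0$ as $K\to\infty$, so Lemma 8 gives $F_K(0)=0$ for large $K$. By continuity in $K$,
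$$K_*:=\min\{K>0:F_K(0)=0\}$$
exists and is at least $1/6$. Write $w=w_{K_*}$ and $F=F_{K_*}$.

**Lemma 9.** *There are $c,C>0$ such that, for all $\tau>0$, $\eta\in\mathbb R^3$, and $\xi\le\tau/4$,*
$$c\,e^{-2|\eta|^2/\tau}(\xi^+)^2/\tau\le w(\tau,\eta,\xi)\le C(\xi^+)^2/\tau.$$

*Proof.* Since $F(0)=0$, Lemma 7 gives $w=0$ for $\xi\le0$. For $\xi>0$ it shows that $F(\xi)\le\xi$ and that $F(\xi)/\xi$ is nondecreasing. Hence $w(\tau,0,\xi)$ is nonincreasing in $\tau$.

*Step 1: a lower bound for $F$.* We claim that
$$F(\xi)\ge\varepsilon_0\xi^2\qquad(0<\xi\le1/8).\tag{14}$$
If this failed at $\xi_0$, then $F_K(\xi_0)<\varepsilon_0\xi_0^2$ for some $K\in(1/8,K_*)$. Lemma 8 would give $F_K(0)=0$, contrary to the definition of $K_*$.

*Step 2: a short-time estimate.* Let $\tau,\xi>0$, and suppose that $F(\xi')\le M\xi'^2$ for all $\xi'\ge\xi/\tau$. Then
$$w(\tau+h,0,\xi)\le\mathbb E\,w(\tau,B_h,2\xi)\qquad\text{for }0<h\le\tau/(8M).\tag{15}$$
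To see this, use (11) with $\rho=h$. The control cost is at least $A_h^2/(2h)$. If $A_h\le\xi$, the reward is at most $w(\tau,B_h,2\xi)$. If $A_h>\xi$, the reward is at most
$$\tau F(2A_h/\tau)\le4MA_h^2/\tau\le A_h^2/(2h),$$
so the net payoff is nonpositive. This proves (15).

*Step 3: the upper bound.* Suppose that $F(\xi)/\xi^2$ is unbounded on $(0,\infty)$. This ratio is continuous and at most $1/\xi$. Maximizing it over half-lines, we find points $\xi$ at which $M:=F(\xi)/\xi^2$ is arbitrarily large and
$$F(\xi')\le M\xi'^2\qquad\text{for all }\xi'\ge\xi.$$
Take $M\ge4$, so that $\xi\le1/4$, and put $h=1/(32M)$. For $\tau\in[1/4,1/2]$, monotonicity in time, (15), and Lemma 7 give
$$M\xi^2=w(1,0,\xi)\le\mathbb E\,w(\tau,B_h,2\xi),\qquad w(\tau,\cdot,2\xi)\le16M\xi^2.$$
Choose $c_1$ with $\mathbb P(|B_1|\le c_1)=1/32$, and let $r_M=c_1\sqrt h$. The event $\{|B_h|\le r_M\}$ contributes at most $M\xi^2/2$ to the expectation. By Lemma 7(c), therefore,
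$$w(\tau,\eta,2\xi)\ge M\xi^2/2\qquad\text{for }|\eta|\le r_M,\ \tau\in[1/4,1/2].\tag{16}$$

A three-dimensional Brownian motion started at distance $b>r$ from the origin hits the ball of radius $r$ within time $1/4$ with probability $(r/b)\,\mathbb P(|\mathcal N|\ge2(b-r))$, where $\mathcal N$ is standard normal. Conditioning on $1\le|B_{1/2}|\le2$, we see that $B$ visits the ball of radius $r_M$ during $[1/2,3/4]$ with probability at least $cr_M$.

Start from $(\tau,\eta,\xi)=(1,0,0)$, and use $a=4\xi$ on $[0,1/2]$ and $a=0$ afterwards, where $\xi$ is the point selected above. This brings the last coordinate to $2\xi$ at cost $4\xi^2$. Stop at the first visit just described, or at time $3/4$ if there is none. Then (11) and (16) yield
$$0=F(0)\ge\xi^2\big(\tfrac12cr_MM-4\big).$$
Since $r_MM$ is a fixed multiple of $\sqrt M$, this is false for large $M$.

Hence $F(\xi)\le M\xi^2$ for all $\xi>0$, with some fixed $M\ge1$. The upper bound now follows from $w(\tau,\eta,\xi)\le\tau F(\xi/\tau)$.

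*Step 4: the lower bound.* With this $M$, put $h=\tau/(16M)$. The density of $\eta+B_{\tau/2}$ is everywhere at least $(8M)^{-3/2}e^{-2|\eta|^2/\tau}$ times that of $B_h$. Using (11) with $a=0$, and then (15), we get
$$\begin{aligned}w(\tau,\eta,2\xi)&\ge\mathbb E\,w(\tau/2,\eta+B_{\tau/2},2\xi)\\&\ge(8M)^{-3/2}e^{-2|\eta|^2/\tau}\,w(\tau/2+h,0,\xi).\end{aligned}$$
By (14), $w(\tau/2+h,0,\xi)\ge w(\tau,0,\xi)\ge\varepsilon_0\xi^2/\tau$ for $0<\xi\le\tau/8$. ∎

### 4.3. Realization with Smooth Data

The kink in the reward (10) will be produced from a smooth $\phi$ during the noiseless period $[T_0,T]$. Before $T_0$, the term $\gamma(z)$ will cancel the gain from controlling $\eta$.

*Proof of Theorem 6. Step 1: the data.* Let $\theta(s)=\kappa e^{-2/|s-T_0|}$, with $\theta(T_0)=0$. Choose $\kappa\in(0,1]$ so small that
$$\int_0^{T_0}\theta\le1,\qquad\ell:=\int_{T_0}^T\theta<\frac1{2K_*}.$$
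Both $\theta$ and the matrix $\sigma$ in (8) are $C^\infty$.

Let $\chi$ be the convolution of $(\xi-\ell/2)^+$ with a smooth even probability density supported in $[-\ell/20,\ell/20]$. Then $\chi$ is convex and vanishes for $\xi\le9\ell/20$. It equals $\xi-\ell/2$ for $\xi\ge11\ell/20$, and it is at most $\xi^2/(2\ell)$ on $[0,\ell]$. It follows that
$$\max_{\xi'}\Big\{\chi(\xi')-\frac{(\xi'-\xi)^2}{2\ell}\Big\}=\xi^+,\tag{17}$$
with the maximum attained at $\xi'=\xi$ if $\xi\le0$, and at $\xi'=\xi+\ell$ if $\xi\ge0$.

Put $K'=K_*/(1-2\ell K_*)$. Choose a smooth function $\beta$ on $\mathbb R^3$, constant outside a ball, with $\min\{\beta,3\}=\min\{K'|\eta|^2,3\}$. Define
$$\phi(\eta,\xi)=\chi(\xi-\beta(\eta)).$$
Let $L$ be the Lipschitz constant of $\phi$, and let $R=L+1$. Finally, let $\gamma\ge0$ be smooth and convex, with bounded derivatives of every positive order and with $\gamma(z)=|z|^2/2$ for $|z|\le L$. Then (H1)–(H2) hold.

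*Step 2: the value function.* For functions that are $L$-Lipschitz in $x$, equation (3) reduces in the viscosity sense to
$$v_s+\tfrac\theta2|v_x|^2=0\quad(s>T_0),\qquad v_s+\tfrac\theta2\big(\Delta v+v_\xi^2\big)=0\quad(s<T_0).\tag{18}$$
By Lemma 1(i), $v$ is given on $[T_0,T]$ by the Hopf–Lax formula. Thus (17) yields
$$v(T_0,\eta,\xi)=(\xi-\beta_1(\eta))^+,\qquad\beta_1(\eta)=\min_{\eta'}\Big\{\beta(\eta')+\frac{|\eta-\eta'|^2}{2\ell}\Big\}.$$
Since $K'/(1+2\ell K')=K_*$, we have $\min\{\beta_1,3\}=\min\{K_*|\eta|^2,3\}$.

Define $\tilde w$ as in (10), but with terminal reward $v(T_0,\cdot)$. It is $L$-Lipschitz in $x$, and nondecreasing and $1$-Lipschitz in $\xi$. Its HJB equation is therefore $\tilde w_\tau=\frac12(\Delta\tilde w+\tilde w_\xi^2)$. By (18) and uniqueness,
$$v(s,\cdot)=\tilde w\Big(\int_s^{T_0}\theta,\ \cdot\Big)\qquad(s\le T_0).$$
The terminal rewards of $\tilde w$ and $w$ agree for $\xi\le3$, and $A_\tau\le\tau$. Hence $\tilde w=w$ for $\tau\le1$ and $\xi\le2$. Lemma 9 now proves (i).

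*Step 3: the optimal trajectory.* Let $t<T_0$ and $x=(\eta,0)$. By (9), $V(t,x)=0$ and $V(t,\cdot)$ is differentiable at $x$ with zero gradient. Under the zero control the state stays in $\{\xi=0\}$, where $\phi=0$. So $Y=0$, and this control is optimal. It is the only one by Lemma 3, since $\chi'\ge0$ and $\chi'$ vanishes only where $\chi$ does.

Finally, let $s\in[t,T_0)$ and $\bar X(s)=(\eta',0)$. The function $V(s,\eta',\cdot)$ vanishes on the negative half-line. If it had a second-order Taylor expansion at $0$, it would therefore be $o(\xi^2)$. This contradicts the lower bound in (9). ∎

*Remark 10.* The function $\phi$ vanishes on $\{\xi\le9\ell/20\}$. In a fixed neighborhood of the optimal trajectory, the data thus coincide with those of the problem with $\phi\equiv0$, whose value function is zero. The two problems have the same unique optimal control, the same adjoint equations, and the same second variation there. None of these objects can detect the singularity. In the deterministic calculus of variations, by contrast, a unique minimizer with a nondegenerate second variation gives smoothness of $V$ nearby [17].

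*Remark 11.* The zero of $\theta$ serves only to make $\sigma$ smooth in time. In the time variable $\int\theta$, (18) is the HJB equation of a problem with $\theta\equiv1$ and piecewise constant noise. Note also that $p=k=0$ in the example. What fails in (1) is the existence of $V_{xx}$. The example does not exclude reading $V_{xx}\sigma$ as a derivative of $V_x$ in the directions of the noise.

## 5. An Example with Constant Coefficients

Smoothness can also be lost without any switching and without a recursive term. Let $n=8$, $d=7$, and
$$\lambda=30\sqrt2-42\in(0.42,0.43),\qquad\mu=36\sqrt2-48\in(2.9,3).$$
In this section $m$ denotes the solution from [22],
$$m(\tau,\eta)=\frac{24\lambda\varepsilon}{Q^2}+\frac\mu Q,\qquad\varepsilon=1-\tau,\quad Q=\lambda\varepsilon+|\eta|^2,\quad0\le\tau<1.\tag{19}$$
In $\mathbb R^7$ we have $\Delta Q^{-1}=-6Q^{-2}-8\lambda\varepsilon Q^{-3}$ and $\Delta Q^{-2}=-4Q^{-3}-24\lambda\varepsilon Q^{-4}$. The identities $48\lambda=40\mu-96$ and $\lambda(\mu-24)=\mu(\mu-6)$ then give
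$$m_\tau=\lambda Q^{-3}\big[48\lambda\varepsilon-(24-\mu)Q\big]=\Delta m+m^2.\tag{20}$$

Put $g(\eta,\xi)=\frac12m(0,\eta)\,\xi^2/(1+\xi^2)$, let $L$ be its Lipschitz constant, and take
$$\theta\equiv1,\quad\sigma=\sqrt2\begin{pmatrix}I_7\\0\end{pmatrix},\quad f=-\tfrac12|u|^2,\quad\phi=2\log(1+g/2),\quad R=L+1.\tag{21}$$
These data satisfy (H1)–(H2), and $\phi$ is bounded and real analytic.

**Theorem 12.** *Let $T>1$, with the data (21).*

*(i) For every $s<T-1$ and $\eta\ne0$ there are constants $\Lambda,c>0$ such that $V(s,\eta,\xi)=-\Lambda\xi^2+o(\xi^2)$ as $\xi\to0$, and*
$$V(s,\eta,\xi)\ge-\Lambda\xi^2+c|\xi|^{11/5}\qquad(|\xi|<1).\tag{22}$$

*(ii) For every $t<T-1$ and $x=(\eta,0)$ with $\eta\ne0$, the unique optimal control is $\bar u=0$. Almost surely, for all $s\in[t,T-1)$, the function $V(s,\cdot)$ is not three times differentiable at $\bar X(s)$, and it is not $C^{2,\alpha}$ near that point for any $\alpha>1/5$.*

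*Proof.* Let $B$ now be seven-dimensional, and write $\eta_r=\eta+\sqrt2B_r$ and $A_r=\int_0^ra$. Redefine
$$w(\tau,\eta,\xi)=\sup_{|a|\le L}\mathbb E\Big[g(\eta_\tau,\xi+A_\tau)-\frac12\int_0^\tau a^2\Big].$$
This function is nonnegative and $L$-Lipschitz in $x$, so it is a viscosity solution of
$$w_\tau=\Delta w+\tfrac12w_\xi^2.\tag{23}$$
Restricting the control set can only lower the Hamiltonian. Hence Lemma 1(i) allows us to compare $w$ with any supersolution of (23) of polynomial growth.

The function $\hat w=2\log(1+w/2)$ satisfies $\hat w_\tau=\Delta\hat w+\frac12|\hat w_\eta|^2+\frac12e^{\hat w/2}\hat w_\xi^2$. It is thus a supersolution of (3) in the variable $\tau=T-s$, and
$$0\le v(T-\tau,\cdot)\le\hat w(\tau,\cdot)\le w(\tau,\cdot).\tag{24}$$

*Step 1: the quadratic term.* For $\tau>1$ and $\eta\ne0$, let
$$\Lambda=\sup_{a\text{ bounded}}\mathbb E\Big[\tfrac12m(0,\eta_\tau)(1+A_\tau)^2-\tfrac12\int_0^\tau a^2\Big]>0.$$
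Extend $m$ to times $\tau\ge1$ by $\mu|\eta|^{-2}$. Away from $\eta=0$ the extension is continuous and piecewise smooth. It satisfies $m_\tau\ge\Delta m+m^2$, because $\mu(\mu-6)<0$. Since $\eta_r$ a.s. never hits the origin, the process
$$\tfrac12m(\tau-r,\eta_r)(1+A_r)^2-\tfrac12\int_0^ra^2$$
is a local supermartingale bounded below, as in Lemma 8. Hence $\Lambda\le\mu/(2|\eta|^2)$.

For each bounded $a$, the control $u=(0,\xi a)$ is admissible when $|\xi|$ is small. Dominated convergence gives
$$\liminf_{\xi\to0}\xi^{-2}v(T-\tau,\eta,\xi)\ge\Lambda.\tag{25}$$

*Step 2: a barrier for $0\le\tau<1$.* By (19) and (20),
$$\varepsilon m_\tau\le\min\Big\{2m,\frac{48}{\lambda\varepsilon}\Big\},\qquad\varepsilon m>\frac{576-\mu^2}{96\lambda}>13\quad\text{on }\{m_\tau>0\}.\tag{26}$$
With $\delta=10^{-3}$, set
$$\psi=\frac{\delta\,\varepsilon m_\tau\,\xi^4}{\varepsilon^{25}+\xi^2},\qquad\nu=\frac{2\varepsilon^{25}}{\varepsilon^{25}+\xi^2}\in(0,2].$$
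Differentiating (20) gives $(\partial_\tau-\Delta)m_\tau=2m\,m_\tau$. Therefore
$$\xi\psi_\xi=(2+\nu)\psi,\qquad\psi_\tau-\Delta\psi=\Big(2m-\frac1\varepsilon+\frac{25\nu}{2\varepsilon}\Big)\psi.$$
On $\{\psi>0\}$, the function $\bar w=\frac12m\xi^2-\psi$ consequently satisfies
$$\begin{aligned}\bar w_\tau-\Delta\bar w-\tfrac12\bar w_\xi^2&=\psi\Big[\frac1\varepsilon+\nu\Big(m-\frac{25}{2\varepsilon}\Big)-\frac{(2+\nu)^2\psi}{2\xi^2}\Big]\\&\ge\frac\psi\varepsilon\Big(1-\frac{384\,\delta}\lambda\Big)\ge0,\end{aligned}$$
by (26). Since $\frac12m\xi^2$ solves (23), the minimum $\frac12m\xi^2-\psi^+$ of these two functions is a viscosity supersolution. At $\tau=0$ it dominates $g$, because $\delta m_\tau\le m/2$. Comparison gives
$$w\le\tfrac12m\xi^2-\psi^+\qquad(0\le\tau<1).\tag{27}$$

*Step 3: the remainder.* Fix $\tau=T-s>1$ and $\eta\ne0$. By symmetry we may take $0<\xi<1$. Now put $\varepsilon=\xi^{2/25}$ and $r=\tau-1+\varepsilon$, so that the time remaining after $r$ is $1-\varepsilon$.

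Since $g$ increases with $|\xi|$, replacing $a$ by $|a|$ does not lower the payoff. We may therefore restrict to $a\ge0$, for which $\xi+A_r\ge\xi$. On the event $\{|\eta_r|^2\le\lambda\varepsilon\}$, (20) gives $m_\tau(1-\varepsilon,\eta_r)\ge\varepsilon^{-2}$, and hence
$$\psi(1-\varepsilon,\eta_r,\xi+A_r)\ge\frac{\delta\xi^2}{2\varepsilon}.$$
This event has probability at least $c\varepsilon^{7/2}$, with $c$ depending only on $\tau$ and $\eta$. Dynamic programming and (27) yield
$$w(\tau,\eta,\xi)\le\sup_a\mathbb E\Big[\tfrac12m(1-\varepsilon,\eta_r)(\xi+A_r)^2-\tfrac12\int_0^ra^2\Big]-c\,\xi^2\varepsilon^{5/2}.$$

The supremum is at most $\Lambda\xi^2$. Indeed, continue any control on $[r,\tau]$ by the feedback $a=m\cdot(\xi+A)$, which is bounded there. By (20) and Itô's formula, the displayed expectation then equals
$$\mathbb E\Big[\tfrac12m(0,\eta_\tau)(\xi+A_\tau)^2-\tfrac12\int_0^\tau a^2\Big]\le\Lambda\xi^2.$$
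Since $\varepsilon^{5/2}=\xi^{1/5}$, (24) proves (22), the case $\xi=0$ following by continuity. Together with (25), this gives (i).

*Step 4: the optimal trajectory.* We have shown that $0\le v(s,\eta,\xi)\le\mu\xi^2/(2|\eta|^2)$ for $s<T-1$, $\eta\ne0$, and $|\xi|<1$. Thus $V$ and $V_x$ vanish at $(t,x)$, and the zero control is optimal.

Let $u$ be any optimal control. Replacing its last component by its absolute value gives another optimal control, whose state has $\xi\ge0$. Lemma 3 shows that this control is zero, so $u=0$.

The optimal state a.s. stays in $\{\eta\ne0,\ \xi=0\}$. At each point of that set, (i) shows that for $s<T-1$ no polynomial approximates $V(s,\cdot)$ with error $o(|h|^{11/5})$. This proves (ii). ∎

## 6. Concluding Remarks

For smooth recursive problems with additive noise, full drift control, and an interior optimal control, the first relation in (1) holds at each noninitial time without any assumption on $V$. The Hessian in the second relation need not exist, even when the optimal control is unique. So in this class the differentiability hypothesis of [7] cannot be deduced from smoothness of the data and a quadratic control cost.

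Three questions remain open. We do not know whether second derivatives can fail when the coefficients are constant; the exponent $11/5$ in Theorem 12 has not been optimized. We do not know whether fewer than three Brownian motions suffice in Theorem 6, or fewer than seven in Theorem 12. Finally, we do not know whether the almost sure estimate in Theorem 4 can be improved to $O(r^2)$. By Theorem 6, no stronger conclusion of the form of a second-order expansion is possible.

## References

[1] E. Pardoux and S. Peng, "Adapted solution of a backward stochastic differential equation," *Systems & Control Letters*, vol. 14, pp. 55–61, 1990.

[2] D. Duffie and L. G. Epstein, "Stochastic differential utility," *Econometrica*, vol. 60, pp. 353–394, 1992.

[3] N. El Karoui, S. Peng, and M. C. Quenez, "Backward stochastic differential equations in finance," *Mathematical Finance*, vol. 7, pp. 1–71, 1997.

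[4] S. Peng, "Backward stochastic differential equations and applications to optimal control," *Applied Mathematics and Optimization*, vol. 27, pp. 125–144, 1993.

[5] S. Peng, "A generalized dynamic programming principle and Hamilton–Jacobi–Bellman equation," *Stochastics and Stochastics Reports*, vol. 38, pp. 119–134, 1992.

[6] S. Peng, "Backward stochastic differential equations: stochastic optimization theory and viscosity solutions of HJB equations," in *Topics on Stochastic Analysis*, pp. 85–138, Science Press, Beijing, 1997.

[7] J. Shi and Z. Yu, "Relationship between maximum principle and dynamic programming for stochastic recursive optimal control problems and applications," *Mathematical Problems in Engineering*, vol. 2013, Article ID 285241, 2013.

[8] T. Nie, J. Shi, and Z. Wu, "Connection between MP and DPP for stochastic recursive optimal control problems: viscosity solution framework in local case," arXiv:1603.02596.

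[9] T. Nie, J. Shi, and Z. Wu, "Connection between MP and DPP for stochastic recursive optimal control problems: viscosity solution framework in general case," arXiv:1603.02595.

[10] J. Yong and X. Y. Zhou, *Stochastic Controls: Hamiltonian Systems and HJB Equations*, Springer, 1999.

[11] M. Hu, S. Ji, and X. Xue, "Stochastic maximum principle, dynamic programming principle, and their relationship for fully coupled forward-backward stochastic control systems," arXiv:1803.06804.

[12] Y. Hu, G. Liu, and S. Tang, "Relationship between maximum principle and dynamic programming principle for recursive optimal control problem of stochastic evolution equations," arXiv:2507.06118.

[13] H. Dong and J. Shi, "Relationship between MP and DPP for risk-sensitive stochastic optimal control problems: viscosity solution framework," arXiv:2602.05361.

[14] F. de Feo, A. Święch, and L. Wessels, "Stochastic optimal control in Hilbert spaces: $C^{1,1}$ regularity of the value function and optimal synthesis via viscosity solutions," arXiv:2310.03181.

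[15] S. Federico, G. Ferrari, and M. Rosestolato, "Partial regularity of semiconvex viscosity supersolutions to fully nonlinear elliptic HJB equations and applications to stochastic control," arXiv:2501.15285.

[16] W. H. Fleming and H. M. Soner, *Controlled Markov Processes and Viscosity Solutions*, 2nd edition, Springer, 2006.

[17] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*, Birkhäuser, 2004.

[18] P. Cardaliaguet and P. Souganidis, "Regularity of the value function and quantitative propagation of chaos for mean field control problems," arXiv:2204.01314.

[19] H. Fujita, "On the blowing up of solutions of the Cauchy problem for $u_t=\Delta u+u^{1+\alpha}$," *Journal of the Faculty of Science, University of Tokyo, Section I*, vol. 13, pp. 109–124, 1966.

[20] A. Haraux and F. B. Weissler, "Non-uniqueness for a semilinear initial value problem," *Indiana University Mathematics Journal*, vol. 31, pp. 167–189, 1982.

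[21] W.-M. Ni, P. E. Sacks, and J. Tavantzis, "On the asymptotic behavior of solutions of certain quasilinear parabolic equations," *Journal of Differential Equations*, vol. 54, pp. 97–120, 1984.

[22] V. A. Galaktionov and J. L. Vázquez, "Continuation of blowup solutions of nonlinear heat equations in several space dimensions," *Communications on Pure and Applied Mathematics*, vol. 50, pp. 1–67, 1997.

[23] L. C. Evans and D. Gomes, "Effective Hamiltonians and averaging for Hamiltonian dynamics I," *Archive for Rational Mechanics and Analysis*, vol. 157, pp. 1–33, 2001.

[24] R. Buckdahn and J. Li, "Stochastic differential games and viscosity solutions of Hamilton–Jacobi–Bellman–Isaacs equations," *SIAM Journal on Control and Optimization*, vol. 47, pp. 444–475, 2008.

[25] N. V. Krylov, *Controlled Diffusion Processes*, Springer, 1980.
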